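\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cA}{\mathcal A}

\begin{document}
\title{Learning with limited memory under class-prior drift:\\
A sharp threshold for two Gaussian clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how a time-dependent class bias limits on-line learning with bounded memory in a model of two isotropic Gaussian clusters. Inputs are $d\times d$ arrays with $N=d^2$ components. The cluster centers share an unknown random offset and differ by a random rank-one pattern, so the Bayes classifier has only $O(d)$ parameters. To every label sequence we assign a \emph{gain} $U$, the solution of an explicit linear recursion. For streams of at most $d\,\mathrm{polylog}\,d$ examples and memories of $M$ bits, $d\,\mathrm{polylog}\,d\le M\le N$, we prove that $U=N/M$ is the threshold for learning as $d\to\infty$, up to arbitrarily small powers of $d$. Below it, every algorithm remains at chance level, whatever its mechanism of forgetting. Above it, a Hebbian scheme finds two prototypes that attain the Bayes error. For $M=N^\nu$ with $1/2<\nu<1$, this yields the leading constant of the optimal learning time for gradual drift, sudden changes of a partial bias, and periodic drift of any frequency.

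\medskip\noindent
\textbf{Keywords:} concept drift, class bias, prototypes, bounded memory, on-line learning
\end{abstract}

\section{Introduction}

A classifier trained from a data stream cannot choose the order in which the classes appear. A change of the class frequencies alone seems the mildest form of \emph{concept drift}. It is \emph{virtual}: the clusters and the reference task stay fixed, and no example becomes obsolete. A learner that stores all data is indifferent to it. Any cost of such a drift must come from the training rule or from a lack of memory.

Biehl, Abadi, G\"opfert and Hammer \cite{source} studied this drift for Learning Vector Quantization (LVQ) on two Gaussian clusters, building on \cite{jmlr}; see also \cite{straat}. For linear, sudden and periodic changes of the bias they found that LVQ1 adapts to a certain extent, but that weight decay does not help. They asked for better mechanisms of forgetting. Behind this lies a question that the learning curve of one algorithm cannot answer: how much does a given drift cost the \emph{best} compact learner?

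We answer it in a variant of their model. The clusters remain isotropic, at any fixed distance. Their centers, however, share an unknown offset that is too large to be stored, while their difference has a short description. One may think of images with a fixed background. The restriction on memory is essential, since a system that holds both class means in full does not depend on the order of the examples.

Optimal rules for drifting concepts were derived within a family of perceptron updates in \cite{kc}. Lower bounds for all algorithms with limited memory are known for sparse estimation \cite{shamir}, linear prediction \cite{dks}, sequences of tasks \cite{cpp} and planted structures \cite{ghps}. Closest to our data model is the work of Dudeja and Hsu \cite{dh} on stationary streams of noisy rank-one tensors, which bounds the product of memory, sample size and number of passes. Logarithmic delays in finding a leading eigenvector were established for matrix-vector queries in \cite{ser} and, with the sharp constant, for Oja's algorithm in \cite{dey}. To our knowledge, no earlier work determines the optimal learning time as a function of the order of the labels.

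Several of our tools are borrowed. Scores of finite messages were bounded in \cite{bho}, and scores were combined with the logarithmic Sobolev inequality for a spiked model in \cite{sdpi}. Revealing a few variables so that one more makes little difference is the pinning idea of \cite{montanari,rt}. Our algorithm extends the streaming power method \cite{mcj}, and its second-moment analysis is in the spirit of \cite{jjkns}. The main new step is a set of identities, Eq.~(\ref{cancel}), which show that old examples cannot remove the offset in a direction that is discovered later. They lead to a single recursion that governs all drifts.

\section{Models and Methods}

We first define the data and the learners. Then we introduce the gain and state the two theorems, which are proved in Secs.~\ref{lower} and~\ref{upper}. Euclidean and Frobenius norms are written $|\cdot|$, the operator norm $\|\cdot\|$, and $\|z\|_2=(\E|z|^2)^{1/2}$ for a random vector $z$.

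\subsection{Data and learners}

\paragraph{The data.}
Fix $\lambda>0$ and let $N=d^2$, $d\ge3$. Draw $x=(u,v)\in\R^{2d}$ from $\mathcal N(0,I/d)$ and put $B=uv^\top$. Given labels $y^1,\dots,y^n\in\{0,1\}$, the inputs are
\begin{equation}\label{data}
\xi^\mu=W+y^\mu\lambda B+Z^\mu .
\end{equation}
The offset $W$ and the noise terms $Z^\mu$ are $d\times d$ standard Gaussian matrices, independent of each other and of $x$. Neither $W$ nor $x$ changes in time. Example $\mu$ arrives at \emph{learning time} $\lambda^2\mu/d$, and training ends at $\alpha=\lambda^2n/d$.

The Bayes rule for equal priors is a nearest prototype classifier with two prototypes proportional to $B$. Its error tends to $\Phi(-\lambda/2)$, where $\Phi$ is the normal distribution function.

\paragraph{Learners with $M$ bits.}
A learner keeps a state in $\{0,1\}^M$. It computes the next state by an arbitrary randomized, time-dependent function of the current state and example. The final state specifies an arbitrary classifier. Learning rate schedules, weight decay, additive noise and the replay of compressed data are all included.

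Let $\epsilon^0,\epsilon^1$ be the class-wise error probabilities on a new input, averaged over all randomness. As in \cite{source}, the reference error is $\epsilon_{ref}=(\epsilon^0+\epsilon^1)/2$, and the tracking error at a current prior $p$ is $\epsilon_{track}=(1-p)\epsilon^0+p\,\epsilon^1$.

\subsection{The gain of a label sequence}

If the time window $(s,t]$ contains $n_0$ and $n_1$ examples of the two classes, put
\begin{equation}\label{J}
J(s,t)=\frac{\lambda^2}{d}\,\frac{n_0n_1}{n_0+n_1}
=\frac{\lambda^2}{d}\min_{0\le q\le1}\sum_{\mu\text{ in the window}}(y^\mu-q)^2 ,
\end{equation}
with $J(t,t)=0$. The second form shows that for arrival times $r\le s\le t$,
\begin{equation}\label{Jprop}
J(r,s)+J(s,t)\le J(r,t)\le\min\{J(r,s)+t-s,\ J(s,t)+s-r\}.
\end{equation}
On a grid $t_0<\dots<t_m$ write $J_{kl}=J(t_k,t_l)$ and define
\begin{equation}\label{gain}
U_l=1+\sum_{k=0}^{l-1}J_{kl}\,(U_k-U_{k-1}),\qquad U_{-1}=0 .
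\end{equation}
The \emph{gain} $U$ of the label sequence is the final value on the finest grid, $t_k=\lambda^2k/d$ for $0\le k\le n$. Intuitively, knowledge acquired at time $t_k$ is amplified only by the class contrast observed \emph{after} $t_k$.

\begin{theorem}\label{thm1}
Let $M\ge d$. For every label sequence and every learner with $M$ bits, even one that knows all labels in advance,
\[
(1-\epsilon^0-\epsilon^1)^2\le C\,(\alpha+\log d)^{77}\,\frac MN\,U ,
\]
where $C$ depends only on $\lambda$.
\end{theorem}

\begin{theorem}\label{thm2}
Fix $\beta\ge1$ and $\gamma>0$, and let $d(\log d)^{24\beta+3}\le M\le N$. There is a learner with $M$ bits and no advance knowledge of the labels for which $\epsilon_{ref}\to\Phi(-\lambda/2)$ as $d\to\infty$, uniformly over all label sequences with
\[
\alpha\le(\log d)^\beta\qquad\text{and}\qquad U\ge d^{\gamma}N/M .
\]
Its output is a nearest prototype classifier with two prototypes.
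\end{theorem}

If instead $\alpha\le(\log d)^\beta$ and $U\le d^{-\gamma}N/M$, Theorem~\ref{thm1} gives $\epsilon_{ref}\to1/2$ and $\epsilon_{track}\ge\min(p,1-p)-o(1)$. No learner then improves on a constant prediction. The exponent $77$ has not been optimized.

Both proofs use elementary properties of (\ref{gain}). Put $j_{kl}=J_{kl}-J_{k,l-1}\ge0$. Let $c_{kl}$ be the sum of $j_{k_0k_1}\cdots j_{k_{r-1}k_r}$ over all chains $k=k_0<\dots<k_r=l$, with $c_{kk}=1$. Then $U_{kl}=\sum_{i=k}^lc_{ki}$ solves (\ref{gain}) started at $t_k$. In particular $U_l=U_{0l}$ is nondecreasing.

\begin{lemma}\label{lem1}
Let $J\ge0$ be any function that satisfies (\ref{Jprop}).
\begin{enumerate}
\item[(a)] $1+J_{kl}\le U_{kl}\le e^{J_{kl}}$ and $U_kU_{kl}\le U_l\le U_k\bigl(1+(t_l-t_k)e^{J_{kl}}\bigr)$.
\item[(b)] Let $a\ge0$, $0\le\varepsilon\le1$ and $Y_{-1}=0$. If $Y_l\le a+e^\varepsilon\sum_{k<l}J_{kl}(Y_k-Y_{k-1})$ for all $l\ge0$, then $Y_m\le a\,U_m\exp(e\varepsilon J_{0m})$.
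\item[(c)] Refining the grid does not decrease the final value. If the original mesh is at most $h\le1/2$, that value grows by a factor of at most $2\exp(2ehJ_{0m})$.
\end{enumerate}
\end{lemma}

\begin{proof}
Summation by parts gives
\[
\sum_{k<l}J_{kl}(Y_k-Y_{k-1})=\sum_{k<l}\kappa_{kl}Y_k,\qquad
\kappa_{kl}=J_{kl}-J_{k+1,l}\in[0,t_{k+1}-t_k].
\]
By induction, subsolutions of the recursion therefore lie below its solution, and supersolutions above it.

(a) Chains with at most one step give $U_{kl}\ge1+J_{kl}$. From $J_{kl}\le J_{0l}-J_{0k}$ we get $U_l\le1+\sum_{k<l}(J_{0,k+1}-J_{0k})U_k$, hence $U_l\le e^{J_{0l}}$. The same holds from any starting point. Using $J_{il}\ge J_{ik}+J_{kl}$ for $i\le k$ shows that $(U_l/U_k)_{l\ge k}$ is a supersolution started at $t_k$. Finally, splitting each chain at its first step beyond $k$ gives
\[
U_l=U_k+\sum_{r\le k<i\le l}c_{0r}\,j_{ri}\,U_{il}.
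\]
Here $U_{il}\le e^{J_{kl}}$ and $\sum_{k<i\le l}j_{ri}\le t_l-t_k$.

(b) The final value for the kernel $zJ$ is a polynomial $P(z)$ with nonnegative coefficients. By H\"older's inequality, $P(e^\varepsilon)\le P(1)^{1-\varepsilon}P(e)^\varepsilon$. The argument in (a) gives $P(e)\le\exp(eJ_{0m})$.

(c) Let $Y_l$ be the refined solution at time $t_l$. Since that solution is nondecreasing,
\[
0\le Y_l-1-\sum_{k<l}\kappa_{kl}Y_k\le\sum_{k<l}\kappa_{kl}(Y_{k+1}-Y_k)\le hY_l .
\]
The left inequality gives $Y_m\ge U_m$. The right one allows us to apply (b) with $a=2$ and $\varepsilon=2h$.
\end{proof}

\subsection{The dynamics of arbitrary learners}\label{lower}

We prove Theorem~\ref{thm1} in six steps. For a $d\times d$ matrix $G$, write
\[
\widehat G=\begin{pmatrix}0&G\\G^\top&0\end{pmatrix},
\qquad\text{so that}\qquad\nabla_x\langle G,uv^\top\rangle=\widehat Gx .
\]
A standard Gaussian matrix satisfies $\E\widehat Z^2=dI$ and $\Pr(\|Z\|>2\sqrt d+t)\le e^{-t^2/2}$ \cite{ds}. We also use the inequalities of Talagrand \cite{talagrand} and Gross \cite{gross}. For $\rho_0=\mathcal N(0,I/c)$ and a probability measure $\rho$ with density $f$ relative to $\rho_0$, they state that
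\begin{equation}\label{TG}
\frac c2\,\mathcal W_2(\rho,\rho_0)^2\le\mathrm{KL}(\rho\,\|\,\rho_0)\le\frac1{2c}\int|\nabla\log f|^2\,d\rho .
\end{equation}
Here $\mathcal W_2$ is the quadratic Wasserstein distance, and $f$ is assumed smooth for the second inequality.

Put $\ell=\alpha+\log d$. We may assume that $d$ is large and $\ell^{77}\le d$, since otherwise the theorem is trivial. Set
\[
\eta=\ell^{-31},\qquad b=\lfloor\ell^{-54}d/\lambda^2\rfloor,\qquad
g=\sqrt{bd}\le Cd\ell^{-27},\qquad Q_0=\ell^{76}M/N\ge1/d .
\]
We call a variable \emph{negligible} if each of its $L^p$ norms is exponentially small in $d$. All variables below have $L^p$ norms that are polynomially bounded in $d$. By H\"older's inequality, negligible terms are absorbed in the stated bounds. In particular, we may use $\|Z\|\le3\sqrt d$ for standard Gaussian matrices inside expectations.

\paragraph{(I) Blocks and scores.}
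Cut the stream into \emph{blocks} of $b$ examples, and group these into \emph{intervals} of $\lfloor\ell^{48}\rfloor$ blocks. Count from the end, so that only the first block and the first interval can be shorter. There are at most $C\ell^{55}$ blocks and $m\le C\ell^7$ intervals $(t_{k-1},t_k]$. Block $i$ lies in interval $k(i)$, contains $n_i^y$ examples of class $y$, and leaves the learner in state $S_i$.

We generate the class means of a block in two stages. With independent standard Gaussian matrices $V_i^y$ and $Z_i^y$, put
\[
X_i^y=W+y\lambda B+V_i^y/\sqrt{\ell b},\qquad
\tilde n_i^y=\frac{n_i^y}{1-n_i^y/(\ell b)}\le\frac{n_i^y}{1-1/\ell}\le2b .
\]
For $n_i^y>0$, the matrix $X_i^y+Z_i^y/\sqrt{\tilde n_i^y}$ has the law of the class mean. The deviations of the examples from their class means are independent noise. Hence $S_i$ is drawn from a kernel $f_i(\,\cdot\mid S_{i-1},X_i)$, where $X_i=(X_i^0,X_i^1)$. As a function of $X_i$, each probability is a Gaussian convolution of a bounded function. It is thus smooth with bounded gradient, and either positive or identically zero. We also introduce infinitely many \emph{dummy} blocks, which carry such a pair $X_i$ and nothing else.

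For each real block take an independent $\tau_i$, uniform on $[0,96]$, and an independent $\zeta_i\sim\mathcal N(0,I_{2d})$. Let $\cH_i$ be generated by $x$, $W$, all $X,\tau,\zeta$, and the states up to $S_i$. The scores
\[
G_i^y=\nabla_{X_i^y}\log f_i(S_i\mid S_{i-1},X_i)=\sqrt{\tilde n_i^y}\;\E[Z_i^y\mid\cH_i]
\]
are martingale differences. For $\cH_{i-1}$-measurable vectors $a^0,a^1$, Jensen's inequality gives
\begin{equation}\label{var}
\E\Bigl|\sum_y\widehat G_i^ya^y\Bigr|^2\le d\sum_y\tilde n_i^y\,\E|a^y|^2 .
\end{equation}
Put $H_i^y=\widehat G_i^y/g$. As $\|H_i^y\|\le\sqrt{2/d}\;\E[\|Z_i^y\|\mid\cH_i]$, the indicator of $\|H_i^y\|>6$ is negligible. The left inequality in (\ref{TG}) gives $\E|\E[Z_i^y\mid\cH_i]|^2\le2I(Z_i^y;S_i\mid\cH_{i-1})\le2M\log2$. Therefore
\begin{equation}\label{memory}
\E|H_i^y|^2\le6M/d .
\end{equation}
This is the only place where the size of the memory enters.

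\paragraph{(II) Directions probed by a block.}
Let $\phi(t)=t$ for $\eta\le|t|\le6$ and $\phi(t)=0$ otherwise. Applying functions to eigenvalues, define
\[
L_i^y=\phi(H_i^y)-\E[\phi(H_i^y)\mid\cH_{i-1}],\qquad R_i^y=H_i^y-L_i^y .
\]
Both are martingale differences and functions of $(S_{i-1},S_i,X_i)$. We have $\|L_i^y\|\le12$, and $\|R_i^y\|\le2\eta$ up to a negligible term. The matrix
\[
A_i=\sum_y\Bigl(\sqrt{(L_i^y)^2}+\min\{(H_i^y)^2,36\}\Bigr)
\]
has its spectrum in $[0,96]$. For all vectors $a,a'$,
\begin{equation}\label{dominate}
|a^\top L_i^ya'|^2\le(a^\top A_ia)(a'^\top A_ia'),\qquad
|H_i^ya|^2+|R_i^ya|^2\le C\,a^\top A_ia ,
\end{equation}
where the second bound holds whenever $\|H_i^y\|\le6$.

Let $P_i$ be the spectral projector of $A_i$ for the eigenvalues above $\tau_i$. Its average over $\tau_i$ is $A_i/96$. Since $|\phi(t)|\le t^2/\eta$, Eq.~(\ref{memory}) yields
\begin{equation}\label{rank}
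\E\operatorname{tr}P_i/d\le CM/(\eta N)=C\ell^{-45}Q_0 .
\end{equation}

\paragraph{(III) Order parameters.}
We follow an observer who sees all states and, in addition, a finite set $\cA$ of revealed blocks. For $0\le k\le m$, let $\cF_k$ be generated by
\begin{itemize}
\item the states $S_i$ up to time $t_k$, and $X_i$ for all $i\in\cA$;
\item $\tau_i$ and $o_i=P_ix+\zeta_i/\sqrt d$, for the real blocks $i\in\cA$ with $k(i)\le k$.
\end{itemize}
The observer's estimates and the order parameters are
\[
w_k=\E[x\mid\cF_k],\qquad Q_k=Q_0+\E|w_k|^2 .
\]
The symmetry $x\mapsto-x$ gives $w_0=0$. The increments of $w_k$ are orthogonal in $L^2$, with squared norms $Q_k-Q_{k-1}$.

Choose $\cA$ as follows. Start with one dummy block $i_0$, and keep adding a block, real or dummy, as long as one exists that raises $\sum_k\log Q_k$ by more than $\eta$. Each $Q_k$ is nondecreasing in $\cA$ and lies in $[Q_0,(1+2d)Q_0]$. The procedure therefore stops at a deterministic set with $|\cA|\le C\ell^{39}$. If $w_k'$ is the estimate after revealing any one further block, then
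\begin{equation}\label{stable}
\E|w_k'-w_k|^2=\E|w_k'|^2-\E|w_k|^2\le2\eta Q_k\quad\text{for all }k .
\end{equation}

Let that block be a real block $i\notin\cA$ with $k(i)\le k$. Once it is revealed, $P_i$ is known and $P_io_i$ estimates $P_ix$. Hence $\E|P_i(x-w_k')|^2\le\E\operatorname{tr}P_i/d$. Moreover, $\tau_i$ is independent of $(x,w_k,A_i)$. Equations (\ref{rank}) and (\ref{stable}) give
\begin{equation}\label{pin}
\E\,(x-w_k)^\top A_i(x-w_k)=96\,\E|P_i(x-w_k)|^2\le C\eta Q_k .
\end{equation}
Similarly, using the estimate $w_m'$ for $\cA\cup\{i\}$, every real block, revealed or not, satisfies
\begin{equation}\label{probe}
\E\,x^\top A_ix=96\,\E|P_ix|^2\le96\bigl(\E|w_m'|^2+\E\operatorname{tr}P_i/d\bigr)\le CQ_m .
\end{equation}

\paragraph{(IV) Averages over the data.}
Define
\[
D_k^y=\sum_{i\notin\cA,\ k(i)=k}\widehat G_i^y,\qquad D_k=D_k^0+D_k^1,\qquad
D_{\le j}=\sum_{k\le j}D_k,\qquad F^y=\sqrt{\ell b}\sum_{i\in\cA}\widehat V_i^y .
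\]
Consider the joint density of $x$, $W$, the variables generating $\cF_j$, and the $V_i$ of the unrevealed blocks up to time $t_j$. Its factors that depend on $(x,W)$ are the two priors, the Gaussian densities of the revealed $X_i$ and $o_i$, and the kernels $f_i$ of the unrevealed blocks. The gradients of the density in $W$ and in $x$ integrate to zero over these variables. Thus
\begin{align}
&\E\bigl[D_{\le j}+F^0+F^1-\widehat W\bigm|\cF_j,x\bigr]=0,\label{steinW}\\
&d\,w_j=\E\Bigl[\lambda\Bigl(F^1+\sum_{k\le j}D_k^1\Bigr)x
+\sqrt d\sum_{i\in\cA,\ k(i)\le j}P_i\zeta_i\Bigm|\cF_j\Bigr].\label{steinx}
\end{align}
Fix $l\in\{1,\dots,m\}$, and write $\approx$ for equality up to an error of at most $Cd\ell^{-3}Q_l$.

\begin{lemma}\label{lem2}
For $j\le l$, $y\in\{0,1\}$ and $\Theta\in\{\widehat W,F^0,F^1\}$,
\begin{align}
&\E\,w_l^\top\sum_{k\le j}D_k^y(x-w_{k-1})\approx0,\label{estA}\\
&\E\,(x-w_l)^\top D_{\le j}(x-w_j)\approx0,\label{estB}\\
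&\E\,w_l^\top\Theta w_j\approx0,\qquad\E\,w_j^\top\Theta x\approx0.\label{estC}
\end{align}
\end{lemma}

\begin{proof}
For an unrevealed block in interval $k$, Eqs.~(\ref{dominate}) and (\ref{pin}) give
\[
\E|H_i^y(x-w_{k-1})|^2\le C(\eta Q_k+Q_k-Q_{k-1}).
\]
These vectors are martingale differences. The sum over $k$ in (\ref{estA}) therefore has squared $L^2$ norm at most $Cg^2(\ell^{55}\eta+\ell^{48})Q_l\le Cd^2\ell^{-6}Q_l$. The Cauchy--Schwarz inequality proves (\ref{estA}).

For (\ref{estB}) write $\widehat G_i^y=g(L_i^y+R_i^y)$. By (\ref{dominate}) and (\ref{pin}), the terms with $L_i^y$ contribute at most $Cg\ell^{55}\eta Q_l\le Cd\ell^{-3}Q_l$. We expand the terms with $R_i^y$. The products $w_l^\top R_i^yw_j$ obey the same bound, because $\|R_i^y\|\le2\eta$. The products $x^\top R_i^yx$ have mean zero. For the two mixed products, note that
\[
\E|R_i^yx|^2\le2\E|R_i^y(x-w_l)|^2+2\E|R_i^yw_l|^2\le C\eta Q_l .
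\]
The martingale $g\sum_iR_i^yx$ thus has squared norm at most $Cd^2\ell^{-30}Q_l$, and Cauchy--Schwarz applies again.

For (\ref{estC}), recall that $\cA$ is deterministic, so each $\Theta$ is Gaussian. Up to a negligible term, $\|\Theta\|\le3\sqrt{|\cA|\ell bd}\le Cd\ell^{-7}$. This proves the first claim and reduces the second to a bound on $\E\,w_j^\top\Theta(x-w_j)$. Any $\cF_j$-measurable part of $\Theta$ drops out of this expression. Since
\[
F^y=\ell b\sum_{i\in\cA}\widehat X_i^y-|\cA|\ell b\,(\widehat W+y\lambda\widehat B),
\]
it remains to treat $\widehat W+y\lambda\widehat B$, multiplied by at most $|\cA|\ell b$. Take a dummy block $i\notin\cA$. Its noise is independent of $(x,w_j)$, whereas $X_{i_0}$ is $\cF_j$-measurable. Consequently
\begin{align*}
\E\,w_j^\top(\widehat W+y\lambda\widehat B)(x-w_j)
&=\E\,w_j^\top(\widehat X_i^y-\widehat X_{i_0}^y)(x-w_j)\\
&=\E\,w_j^\top(\widehat X_i^y-\widehat X_{i_0}^y)(w_j'-w_j),
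\end{align*}
where $w_j'$ is the estimate with $i$ revealed. By (\ref{stable}), the absolute value is at most $C\sqrt{d\eta/(\ell b)}\,Q_j$. Finally, $|\cA|\sqrt{\ell bd\eta}\le Cd\ell^{-3}$.
\end{proof}

\paragraph{(V) Recursion relation.}
Take the scalar product of (\ref{steinx}), at $j=l$, with $w_l$ and average. The vectors $P_i\zeta_i$ are orthogonal in $L^2$. By (\ref{rank}), their contribution is at most $Cd(|\cA|\ell^{-45}Q_0Q_l)^{1/2}\le Cd\ell^{-3}Q_l$. With (\ref{estA}) and (\ref{estC}) we obtain
\begin{equation}\label{signal}
d\,(Q_l-Q_0)\approx\lambda\,\E\,w_l^\top\sum_{k\le l}D_k^1w_{k-1}.
\end{equation}

Next, expand (\ref{estB}). We have $\E\,x^\top D_{\le j}x=0$ by the martingale property, and $\E\,x^\top D_{\le j}w_j\approx0$ by (\ref{steinW}) and (\ref{estC}). The two remaining terms and (\ref{estA}) give
\[
\E\,w_l^\top D_{\le j}w_j\approx\E\,w_l^\top D_{\le j}x\approx\E\,w_l^\top\sum_{k\le j}D_kw_{k-1}.
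\]
On the other hand, (\ref{steinW}) at time $l$ and (\ref{estC}) give $\E\,w_l^\top D_{\le l}w_j\approx0$. Together these relations yield
\begin{equation}\label{cancel}
\mathcal E_j:=\E\,w_l^\top\sum_{k\le l}D_k\,w_{\min(k-1,j)}\approx0\qquad(0\le j\le l),
\end{equation}
with $\mathcal E_0=0$. Note that
\[
\mathcal E_j-\mathcal E_{j-1}=\E\,w_l^\top\sum_{j<k\le l}D_k(w_j-w_{j-1}).
\]
We may therefore center the labels separately for each increment of $w$.

For $1\le j<l$, let $q_j$ be the fraction of labels $1$ in $(t_j,t_l]$. The intervals involved have equal length, so $|q_j-q_{j+1}|\le1/(l-j)$. Summation by parts gives
\[
\Bigl|\sum_{1\le j<l}q_j(\mathcal E_j-\mathcal E_{j-1})\Bigr|\le(1+\log m)\max_j|\mathcal E_j|\le Cd\ell^{-2}Q_l .
\]
Subtracting $\lambda$ times this sum from (\ref{signal}) leads to
\[
Q_l-Q_0\le\E\,w_l^\top\psi+C\ell^{-2}Q_l,\qquad
\psi=\frac\lambda d\sum_{k\le l}\sum_yD_k^y\sum_{1\le j<k}(y-q_j)(w_j-w_{j-1}).
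\]
The vector $\psi$ is a sum of martingale differences over blocks. By (\ref{var}), the orthogonality of the increments of $w$, and (\ref{J}),
\[
\E|\psi|^2\le\frac1{1-1/\ell}\sum_{1\le j<l}J_{jl}(Q_j-Q_{j-1}).
\]
Now use $2\E\,w_l^\top\psi\le Q_l-Q_0+\E|\psi|^2$. For large $d$, and with $Q_{-1}=0$, it follows that
\[
Q_l\le2Q_0+e^{4/\ell}\sum_{0\le j<l}J_{jl}(Q_j-Q_{j-1})\qquad(0\le l\le m).
\]
Since $J_{0m}\le\ell$, Lemma~\ref{lem1}(b) and (c) give $Q_m\le CQ_0U$.

\paragraph{(VI) Generalization error.}
Let $\rho$ be the law of $x$ given $W$, all $V_i$ and all states. Its density relative to the prior is proportional to $\prod_if_i$, with logarithmic gradient $\lambda\sum_i\widehat G_i^1x$. By (\ref{TG}), (\ref{dominate}) and (\ref{probe}),
\[
\E\,\mathcal W_2\bigl(\rho,\mathcal N(0,I/d)\bigr)^2\le\frac{\lambda^2g^2}{d^2}\sum_i\E|H_i^1x|^2\le C\ell Q_m .
\]
Under the same conditioning, a test input of class $0$ has law $\mathcal N(W,I)$. A test input of class $1$ has the mixture law $\int\mathcal N(W+\lambda uv^\top,I)\,d\rho$.

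The total variation distance of two unit-variance Gaussians is at most the distance of their means, and $|uv^\top-u'v'^\top|\le|x-x'|(|x|+|x'|)$. Replacing $\rho$ by the prior thus changes the mixture by at most $C\sqrt{\ell Q_m}$ on average. Normalizing $u$ and $v$ to unit length costs a further $C/\sqrt d$. For independent uniform unit vectors $u,u',v,v'$, the $\chi^2$ divergence of the resulting mixture from $\mathcal N(W,I)$ is
\[
\E\exp\bigl(\lambda^2(u^\top u')(v^\top v')\bigr)-1\le C/d^2 .
\]
Hence $(1-\epsilon^0-\epsilon^1)^2\le C(\ell Q_m+1/d)\le C\ell^{77}(M/N)U$. This proves Theorem~\ref{thm1}. \qed

\subsection{A Hebbian scheme that attains the threshold}\label{upper}

On a grid $t_0<\dots<t_m$, let $\bar y_{kl}$ be the mean label in $(t_k,t_l]$. Define the centered Hebb matrix
\[
\Xi_{kl}=\frac\lambda d\sum_{\mu\text{ in }(t_k,t_l]}(y^\mu-\bar y_{kl})\,\widehat{\xi^\mu},\qquad\Xi_{kk}=0 .
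\]
The offset cancels, and the mean of $\Xi_{kl}$ over the noise is $J_{kl}\widehat B$. The training rule is the recursion (\ref{gain}) with $J$ replaced by $\Xi$:
\begin{equation}\label{rule}
z_l=z_0+\sum_{k<l}\Xi_{kl}\,\Delta_k,\qquad\Delta_k=z_k-z_{k-1}\in\R^{2d},\quad z_{-1}=0 .
\end{equation}
No matrix is stored. For each $k$, one keeps $\Delta_k$ and the two class-wise sums of $\widehat{\xi^\mu}\Delta_k$ since time $t_k$. Together with the class counts, this amounts to $O(md)$ numbers.

Let $\Pi$ project onto the plane spanned by $(u,0)$ and $(0,v)$. Put $e_+=(u/|u|,v/|v|)/\sqrt2$, so that $\widehat Be_+=|u||v|e_+$.

\begin{lemma}\label{lem3}
Let $R\ge1$ and $m^5R=o(\sqrt d)$. Suppose that $z_0$ depends only on $x$, earlier data and independent randomness, that $\Pi z_0=e_++o_P(1)$, and that $|z_0|=O_P(R)$. Then
\[
\Pi z_m/U_m=e_++o_P(1),\qquad|z_m|/U_m=O_P\bigl(m^3+mR/\sqrt{U_m}\bigr).
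\]
\end{lemma}

\begin{proof}
Condition on $x$ and $z_0$. We have $\Delta_l=\sum_{k<l}(j_{kl}\widehat B+\Gamma_{kl})\Delta_k$ for $l\ge1$, where $\Gamma_{kl}=\sum_\mu\omega_{kl}^\mu\widehat{Z^\mu}$ involves only noise from $(t_k,t_l]$. For fixed $k$ and $l\le l'$, the scalar product of the centered label vectors of $(t_k,t_l]$ and $(t_k,t_{l'}]$ is the squared norm of the former. Taking differences gives
\[
d\,\langle\omega_{kl},\omega_{kl'}\rangle=j_{kl}\,\delta_{ll'} .
\]

Let $\mathsf N_{il}$ and $\mathsf S_{il}$ be the chain sums $c_{il}$ with each $j_{kk'}$ replaced by $\Gamma_{kk'}$ and by $j_{kk'}\widehat B$, respectively, later factors standing to the left. For a fixed vector $a$, put $a_l=\mathsf N_{il}a$. In $a_l=\sum_{i\le k<l}\Gamma_{kl}a_k$, the vector that multiplies $\widehat{Z^\mu}$ depends only on earlier noise. Hence $\E a_l=0$ and
\[
\E\,a_l^\top a_{l'}=d\sum_{k,k'}\langle\omega_{kl},\omega_{k'l'}\rangle\,\E\,a_k^\top a_{k'}\qquad(l,l'>i).
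\]
Induction gives $\E\,a_l^\top a_{l'}=\delta_{ll'}c_{il}|a|^2$.

Since $(|u||v|)^m\to1$ in probability, we may assume $\|\widehat B\|\le2$, $\|\mathsf S_{il}\|\le2c_{il}$ and $\sum_l\mathsf S_{0l}e_+=(1+o(1))U_me_+$. Splitting the chains at their last signal factor, or at their last noise factor, yields
\[
\Delta_l=\mathsf N_{0l}z_0+\sum_{k<i\le l}\mathsf N_{il}\,j_{ki}\widehat B\Delta_k
=\mathsf S_{0l}z_0+\sum_{k<i\le l}\mathsf S_{il}\,\Gamma_{ki}\Delta_k .
\]
Both $\mathsf N_{il}$ and $\Gamma_{ki}$ are independent of $\Delta_k$. Moreover, $\Pi$ commutes with $\mathsf S_{il}$, and $\E|\Pi\Gamma_{ki}a|^2=j_{ki}|a|^2/d$.

Put $\theta=\max_l\|\Pi\Delta_l\|_2/U_l$ and $\theta'=\max_l\|\Delta_l\|_2/U_l$. The number $j_{ki}$ and its square root are at most $U_{ki}$, and the same holds for $c_{il}$ and $U_{il}$. Also $U_kU_{ki}U_{il}\le U_l$ by Lemma~\ref{lem1}(a). The two expansions therefore give
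\[
\|\Delta_l\|_2\le\sqrt{U_l}\,|z_0|+2m^2\theta U_l,\qquad
\|\Pi(\Delta_l-\mathsf S_{0l}z_0)\|_2\le2m^2\theta'U_l/\sqrt d .
\]
Thus $\theta'\le|z_0|+2m^2\theta$ and $\theta\le2|\Pi z_0|+2m^2\theta'/\sqrt d$. It follows that $\theta=O_P(1)$ and $\theta'=O_P(R+m^2)$. Sum the two displayed bounds over $l$ and apply Markov's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm2}]
Use a regular grid with mesh between $\frac12(\log d)^{-\beta}$ and $(\log d)^{-\beta}$. It has $m=O(\log^{2\beta}d)$ points, and the learner can compute $U_l$ from the class counts seen so far. By Lemma~\ref{lem1}, each step at most doubles $U_l$, and the last value is at least a constant times $U$.

Let the first stage end as soon as $U_l\ge d^{\gamma/2}N/M$. Put $r=\lceil12\beta\rceil+1$. Mark $r+2$ further windows, each ending as soon as $U_l$ has grown by another factor $d^{\gamma/(4r+8)}$. For large $d$ they fit into the stream. By Lemma~\ref{lem1}(a), each has $J\ge c\log d$ for a constant $c>0$.

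\emph{Stage 1.} Apply (\ref{rule}) to $K=\lfloor M/(d\log^{4\beta+2}d)\rfloor$ independent random sign vectors $s_1,\dots,s_K$, and divide the results by the gain reached. The rule is linear, so we may analyze the combination
\[
z_0=\frac1K\sum_{i=1}^K(s_i^\top e_+)\,s_i
\]
although the learner does not know it. It satisfies $\E|\Pi z_0-e_+|^2=O(1/K)$ and $\E|z_0|^2\le1+2d/K$. Lemma~\ref{lem3} applies with $R=\sqrt{d/K}$, because $K/m^{10}\to\infty$. The gain exceeds $R^2$. The span of the results therefore contains a vector $z$ with $\Pi z=e_++o_P(1)$ and $|z|=O_P(\log^{6\beta}d)$.

\emph{Stage 2.} Restart (\ref{rule}) from these $K$ vectors, with the next $r$ windows as the grid, and normalize again. The gain is at least $(c\log d)^r$. By Lemma~\ref{lem3}, the new span contains a vector $z$ with $\Pi z=e_++o_P(1)$ and $|z|=O_P(1)$.

\emph{Stage 3.} Let $O_1,O_2$ be orthonormal bases for the spans of the first and the second halves of the $K$ vectors. Then $|O_1^\top u|$ and $|O_2^\top v|$ are bounded away from zero in probability. In the next window, the difference of the class means, divided by $\lambda$, equals $uv^\top$ up to an error of operator norm $O_P(J^{-1/2})=o_P(1)$. Accumulate its product with $O_2$ and the product of its transpose with $O_1$. These are $o_P(1)$ perturbations of $u(O_2^\top v)^\top$ and $v(O_1^\top u)^\top$. Their leading left singular vectors $\tilde u,\tilde v$ therefore satisfy $|\tilde u^\top u|\to1$ and $|\tilde v^\top v|\to1$ in probability.

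\emph{Stage 4.} Put $\tilde B=\tilde u\tilde v^\top$. In the last window, compute the class averages $a_y$ of $\langle\tilde B,\xi\rangle$. They equal $\langle\tilde B,W+y\lambda B\rangle+o_P(1)$. The nearest prototype classifier with prototypes $a_0\tilde B$ and $a_1\tilde B$ thresholds $\langle\tilde B,\xi\rangle$ at the midpoint. Both class-wise errors tend to $\Phi(-\lambda/2)$ in probability, and hence in the mean.

The scheme stores $O(mKd)$ numbers. With probability tending to one, all input entries are at most $d$ in absolute value. The stored values and the amplification of rounding errors in (\ref{rule}) are then bounded by $d^{O(m)}$. Thus $O(m\log d)$ bits per number keep all errors below $d^{-10}$, which does not affect the estimates above. The total is $O(m^2Kd\log d)=o(M)$ bits. The argument applies along any sequence of admissible label sequences, which gives uniformity.
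\end{proof}

\section{Results and Discussion}

We now turn to the drift scenarios of \cite{source}. Let $p(t)$ be a measurable prior for class $1$. The labels are drawn independently, each with the mean of $p$ over its time step. The analogue of (\ref{J}) is
\[
J_p(s,t)=\frac1{t-s}\int_s^tp\,\int_s^t(1-p)
=\min_q\int_s^t\bigl[p(1-q)^2+(1-p)q^2\bigr],
\]
which also satisfies (\ref{Jprop}). Let $U_p(\alpha)$ be the supremum of the final value of (\ref{gain}) over all grids on $[0,\alpha]$. By Lemma~\ref{lem1}(a), every partition into windows of lengths $h_k$ and contrasts $J_k$ gives
\begin{equation}\label{sandwich}
\sum_k\log(1+J_k)\le\log U_p(\alpha)\le\sum_k\bigl(J_k+\log(1+h_k)\bigr).
\end{equation}
We have $J_p(s,t)\ge\int_s^tp(1-p)$. Letting the mesh tend to zero on the left, and using $U_m\le e^{J_{0m}}$, we obtain
\begin{equation}\label{extremes}
\int_0^\alpha p(1-p)\le\log U_p(\alpha)\le\alpha\,\bar p\,(1-\bar p),
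\end{equation}
where $\bar p$ is the time average of $p$.

Throughout this section, $M=\lceil N^\nu\rceil$ with a fixed $\nu\in(1/2,1)$.

\begin{corollary}\label{cor}
Let $\alpha=\vartheta\log(N/M)+o(1)$ with fixed $\vartheta>0$. Suppose that $\alpha^{-1}\log U_p(\alpha)\to\Lambda$ as $d\to\infty$, where $p$ may depend on $d$. If $\vartheta\Lambda<1$, every learner with $M$ bits has $\epsilon_{ref}\to1/2$. If $\vartheta\Lambda>1$, the Bayes error is attained. For $\Lambda>0$, the critical number of examples is thus
\[
n_c=(1+o(1))\,\frac{d\,\log(N/M)}{\lambda^2\Lambda}.
\]
\end{corollary}

\begin{proof}
Take a grid of $m=O(\log^2d)$ arrival times with mesh at most $1/\log d$. By Hoeffding's inequality, $|J-J_p|\le d^{-1/3}$ on this grid with probability tending to one. The coefficients $\kappa_{kl}$ of the two recursions then differ by at most $2d^{-1/3}$. The solution $Y_l$ of either one satisfies the other up to $2md^{-1/3}Y_l$. By Lemma~\ref{lem1}(b) and (c), $U$ and $U_p(\alpha)$ agree up to a constant factor. Now apply Theorems~\ref{thm1} and~\ref{thm2}.
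\end{proof}

For a constant prior, (\ref{extremes}) gives $\Lambda=p(1-p)$. The cost of a drift, relative to a stationary stream with the same class frequencies, is therefore the factor $\bar p(1-\bar p)/\Lambda\ge1$.

\paragraph{Gradual change of the bias.}
Let $p(t)=\pi(t/\alpha)$ for a fixed measurable profile $\pi:[0,1]\to[0,1]$. Apply (\ref{sandwich}) with $r$ equal windows. The upper bound is $\alpha\int_0^1\pi_r(1-\pi_r)+O(r\log\alpha)$, where the step function $\pi_r$ of window averages converges to $\pi$ in $L^2$. Let $\alpha\to\infty$ and then $r\to\infty$. Together with (\ref{extremes}), this gives
\begin{equation}\label{slow}
\Lambda=\int_0^1\pi(1-\pi)=\bar p(1-\bar p)-\operatorname{Var}(\pi).
\end{equation}
The rate drops by exactly the temporal variance of the prior. To leading order, only the momentary mixing of the classes counts. For a linear increase from $1/2$ to $p_{max}$, we find $\Lambda=\frac14-\frac13(p_{max}-\frac12)^2$.

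\paragraph{Sudden change of the bias.}
Let the prior switch from $p_{max}<1$ to $1-p_{max}$ halfway through training. The data set is balanced, but (\ref{slow}) gives $\Lambda=p_{max}(1-p_{max})$. The two opposite biases do not compensate each other. The optimal learning time grows by the factor $1/(4p_{max}(1-p_{max}))$, which equals $4/3$ for the value $p_{max}=0.75$ used in \cite{source}.

If one class is presented entirely before the other, Lemma~\ref{lem1}(a) gives $U\le1+\alpha$. By Theorem~\ref{thm1}, every learner then stays at chance level for all $\alpha\le(N/M)^{1/80}$. A logarithmic learning time has become polynomial. The exponent in this last statement is not claimed to be sharp.

\paragraph{Periodic time dependence.}
Let $p(t)=\pi(t/T)$, where $\pi$ has period $1$ and $T$ is fixed. By Lemma~\ref{lem1}(a), $\log U_p(kT)$ is superadditive in $k$, and $U_p$ is nondecreasing. Hence
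\[
\Lambda(T)=\lim_{\alpha\to\infty}\alpha^{-1}\log U_p(\alpha)
\]
exists, and Corollary~\ref{cor} gives the threshold at every frequency. Using (\ref{sandwich}) with whole periods on the left and with $r$ windows per period on the right, together with (\ref{extremes}), we find
\[
\lim_{T\to0}\Lambda(T)=\bar p(1-\bar p),\qquad
\lim_{T\to\infty}\Lambda(T)=\int_0^1\pi(1-\pi).
\]
For the cosine modulation of \cite{source}, these limits are $\frac14$ and $\frac14-\frac12(p_{max}-\frac12)^2$. Rapid oscillations are harmless, while slow ones incur the full loss (\ref{slow}).

If pure classes alternate in phases of length $T/2$, apply (\ref{sandwich}) to windows centered at the switches and to the phases themselves. This yields
\[
\frac2T\log\Bigl(1+\frac T8\Bigr)\le\Lambda(T)\le\frac2T\log\Bigl(1+\frac T2\Bigr).
\]
A long phase with one class is worth only the logarithm of its length.

\section{Summary and Outlook}

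For two Gaussian clusters with an unknown common offset and a rank-one difference, one linear recursion determines which streams of polylogarithmic learning time can be learned with $M$ bits. The lower bound holds for all algorithms, and the matching algorithm is the same recursion applied to the data. In this model, virtual drift has a cost that no mechanism of forgetting can remove. The optimal scheme centers the labels separately for each increment of its estimate, over the time since that increment was found.

The results are asymptotic, and the logarithmic factors in the proofs are large. They impose no limit on LVQ systems that store unrestricted prototypes in full. It would be valuable to establish the same recursion for classes that differ in their covariances, where the offset is an unknown $N\times N$ matrix and the bound would constrain systems with many full prototypes. Extensions to several classes, to a drifting pattern $B$, and to sharp exponents for polynomially long phases also remain open.

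\begin{thebibliography}{99}\small
\bibitem{source} M. Biehl, F. Abadi, C. G\"opfert, B. Hammer. Prototype-based classifiers in the presence of concept drift: A modelling framework. arXiv:1903.07273, 2019.
\bibitem{jmlr} M. Biehl, A. Ghosh, B. Hammer. Dynamics and generalization ability of LVQ algorithms. \emph{J. Mach. Learn. Res.} 8, 2007.
\bibitem{straat} M. Straat, F. Abadi, Z. Kan, C. G\"opfert, B. Hammer, M. Biehl. Supervised learning in the presence of concept drift: A modelling framework. arXiv:2005.10531, 2020.
\bibitem{kc} O. Kinouchi, N. Caticha. Lower bounds on generalization errors for drifting rules. \emph{J. Phys. A} 26, 1993.
\bibitem{shamir} O. Shamir. Fundamental limits of online and distributed algorithms for statistical learning and estimation. \emph{NIPS}, 2014.
\bibitem{dks} Y. Dagan, G. Kur, O. Shamir. Space lower bounds for linear prediction in the streaming model. \emph{COLT}, 2019.
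\bibitem{cpp} X. Chen, C. Papadimitriou, B. Peng. Memory bounds for continual learning. arXiv:2204.10830, 2022.
\bibitem{ghps} S. Garg, J. Hastings, C. Pabbaraju, V. Sharan. A unified approach to memory-sample tradeoffs for detecting planted structures. arXiv:2603.00770, 2026.
\bibitem{dh} R. Dudeja, D. Hsu. Statistical-computational trade-offs in tensor PCA and related problems via communication complexity. arXiv:2204.07526, 2022.
\bibitem{ser} M. Simchowitz, A. El Alaoui, B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. \emph{STOC}, 2018.
\bibitem{dey} A. Dey. The phase transition in online PCA depends on $n/d\log(d)$, not $n/d$. arXiv:2607.23914, 2026.
\bibitem{bho} L. P. Barnes, Y. Han, A. \"Ozg\"ur. Lower bounds for learning distributions under communication constraints via Fisher information. \emph{J. Mach. Learn. Res.} 21, 2020.
\bibitem{sdpi} Lower bounds for memorization, privacy and replicability from not-so-strong data processing inequalities. Preprint, arXiv:2612.46744.
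\bibitem{montanari} A. Montanari. Estimating random variables from random sparse observations. \emph{Eur. Trans. Telecommun.} 19, 2008.
\bibitem{rt} P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. \emph{SODA}, 2012.
\bibitem{mcj} I. Mitliagkas, C. Caramanis, P. Jain. Memory limited, streaming PCA. \emph{NIPS}, 2013.
\bibitem{jjkns} P. Jain, C. Jin, S. Kakade, P. Netrapalli, A. Sidford. Streaming PCA: Matching matrix Bernstein and near-optimal finite sample guarantees for Oja's algorithm. \emph{COLT}, 2016.
\bibitem{ds} K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, vol.~1, 2001.
\bibitem{talagrand} M. Talagrand. Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.} 6, 1996.
\bibitem{gross} L. Gross. Logarithmic Sobolev inequalities. \emph{Amer. J. Math.} 97, 1975.
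\end{thebibliography}
\end{document}
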